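# One Gradient per Round: The Minimax Regret for Slowly Varying Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

MetaGrad has logarithmic regret on any fixed convex function, smooth or not, and it evaluates only one gradient per round. We determine how far this extends to losses that change slowly, as measured by their gradient variation $\Gamma$. For smooth losses the optimal regret is known to grow like $\sqrt{\Gamma}$ in every dimension. Without smoothness, we show that the minimax regret of deterministic one-gradient learners in dimension $d$ is of order $\sqrt{\Gamma d\ln(1+T/(\Gamma d))}$. Our bounds match up to constants when $T/\Gamma$ is polynomial in $d$, and up to a logarithmic factor in general. In particular, losses whose gradients drift by only $1/\sqrt d$ per round are as hard as arbitrary convex losses, at every horizon. The upper bound is attained by a variant of MetaGrad that also retains its variance bound.

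## 1 Introduction

In *online convex optimization* a learner plays points $w_1,\dots,w_T$ against convex losses $f_1,\dots,f_T$. Its *regret* $R_T^u$ is the amount by which its total loss exceeds that of a fixed point $u$. On the unit ball of $\mathbb R^d$, with gradients of norm at most one, the worst-case regret is of order $\sqrt T$ [1, 18].

Adaptive methods improve on this rate when the losses allow it. The MetaGrad algorithm of Van Erven and Koolen [5] is deterministic, sees only $g_t=\nabla f_t(w_t)$, and guarantees

$$R_T^u\le \tilde R_T^u:=\sum_{t=1}^T g_t^\top(w_t-u)=O\Big(\sqrt{V_T^u\,d\ln T}+d\ln T\Big),\qquad V_T^u=\sum_{t=1}^T\big(g_t^\top(w_t-u)\big)^2.\tag{1}$$

One consequence is regret $O(d\ln T)$ whenever all the $f_t$ are equal, with no assumption of curvature or smoothness.

Van Erven and Koolen relax the assumption of equal losses to a stochastic condition. A different relaxation lets the losses change adversarially but slowly. This is measured by the *gradient variation*

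$$\Gamma_T=\sum_{t=2}^T\gamma_t^2,\qquad \gamma_t=\sup_w\|\nabla f_t(w)-\nabla f_{t-1}(w)\|.$$

The bound (1) does not cover this case. For $f_t(w)=w\sin(t/\sqrt T)$ on $[-1,1]$ we have $\Gamma_T\le1$, yet $V_T^{1}+V_T^{-1}$ is of order $T$ for every learner. Optimistic methods do cover it, with regret $O(\sqrt{1+\Gamma_T}+L)$, but only if the gradients are $L$-Lipschitz [4, 15].

Since MetaGrad pays $d\ln T$ for non-smoothness when $\Gamma_T=0$, one might expect a common improvement with regret $\sqrt{\Gamma_T}+\mathrm{poly}(d)\ln T$. We show that no deterministic one-gradient learner achieves this. Let $\mathcal R(T,d,\Gamma)$ be the minimax regret of such learners over all sequences with $\Gamma_T\le\Gamma$.

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for all $d\ge8$, $T\ge1$ and $\Gamma\ge1$,*

$$c\sqrt{\Gamma d\,\ln\Big(1+\min\Big\{\frac{T}{\Gamma d},\,d\Big\}\Big)}\;\le\;\mathcal R(T,d,\Gamma)\;\le\;C\sqrt{\Gamma d\,\ln\Big(1+\frac T{\Gamma d}\Big)}.$$

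*The lower bound holds even if the learner knows $T$ and $\Gamma$ and observes $f_t(w_t)$, and the losses are infinitely differentiable.*

The two sides agree up to an absolute constant for $T\le\Gamma d^2$, and up to $O(\sqrt k)$ for $T\le\Gamma d^k$. So the gradient variation can take the place of the variance in the regret bound (1), and both the dimension and a logarithm must then stay under the square root. Two choices of $\Gamma$ show what this means.

- With $\Gamma=T/d$, a root-mean-square drift of $1/\sqrt d$ per round forces regret $\Omega(\sqrt T)$.
- With $\Gamma=T/d^2$ and $T\to\infty$, any guarantee of the form $a(d)\sqrt{\Gamma_T}+o(\sqrt T)$ needs $a(d)\ge c\sqrt{d\ln d}$, however the second term depends on $d$.

The main difficulty in the lower bound is that kinks normally help the learner. They make gradients unpredictable, but they also lift the comparator's loss above the tangent plane at $w_t$. For $T\gg d$ the second effect dominates. We remove it by shearing each loss, after the learner has played, so that it becomes affine in the direction of the comparator. The shear leaves all feedback unchanged and adds very little variation. A second gradient of the same loss would expose it, and indeed the multiplicative factor $d$ disappears with two gradients (Theorem 8).

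**Related Work.** Gradient-variation bounds are due to Chiang et al. [4] and Yang et al. [15]. In the smooth case one gradient per round suffices, even for dynamic regret [16]. Smoothness has been weakened to generalized smoothness [13] and to Hölder smoothness of order $\nu$ [17]. The latter bound has an additive term $T^{(1-\nu)/2}$, which is $\sqrt T$ for the losses considered here. Implicit updates avoid smoothness, but need the whole loss function (see the discussion in [13]).

The usual argument that first-order methods need smoothness rests on offline lower bounds, which require $d\gtrsim T$ (compare [6, Section 3.1]). Combined with the bound for linear losses, they give $\Omega(\min\{\sqrt T,\sqrt{\Gamma+d}\})$. This is the best earlier lower bound that we know. Theorem 1 replaces the sum by a product.

Our example uses the resisting oracle of Nemirovski and Yudin [10], local smoothing in the spirit of [8], and the orthogonal gradients of [1]. The shear is new, as far as we know. For the upper bound, the closest work is the optimistic version of (1) by Chen, Luo and Wei [3]. We also borrow the use of a fixed point to compute a hint [12], and the idea of keeping the linearization error as a negative term, which [14] exploits for smooth losses. Lifting the domain to a cone is classical [7], and it is used in [11] to compete with all learning rates at once.

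**Outline.** Section 2 gives the definitions and Section 3 the hard example. Section 4 presents the algorithm, which is analyzed in Section 5. Proofs are in the appendix.

## 2 Setup

Let $\mathcal U$ be the Euclidean unit ball of $\mathbb R^d$. Losses are convex and differentiable, with $\|\nabla f_t\|\le1$ on $\mathcal U$. Nothing is assumed about how fast $\nabla f_t(w)$ changes with $w$.

> **Protocol.** The environment fixes $f_1,\dots,f_T$. For $t=1,\dots,T$:
> 1. The learner plays $w_t\in\mathcal U$, a deterministic function of its past observations.
> 2. The learner observes $f_t(w_t)$ and $g_t=\nabla f_t(w_t)$.

The regret is $R_T^u=\sum_t(f_t(w_t)-f_t(u))$. We define $\mathcal R(T,d,\Gamma)$ as the infimum over learners of the supremum of $R_T^u$ over $u\in\mathcal U$ and over sequences with $\Gamma_T\le\Gamma$. Our algorithm will not use the function values. By convention $f_0=0$ and $g_0=w_0=0$, so that $\gamma_1\le1$.

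## 3 Slow Rate Example

The lower bound in Theorem 1 follows from the next result by a choice of parameters (Appendix A.3).

**Theorem 2.** *Let $N,M,v$ be positive integers with $M\le N$, $8N\le d$ and $NMv\le T$. For every learner there are $C^\infty$ losses with $\Gamma_T\le v$ and a point $u\in\mathcal U$ such that*

$$R_T^u\ge\tfrac1{120}\sqrt{Nv\ln(2M)}.$$

We use $B=Mv$ blocks of $N$ rounds, followed by zero losses. Put

$$q=(2M)^{-1/B},\qquad \alpha^2=\frac1{200M},\qquad \kappa_k^2=\alpha^2q^{-(k-1)},\qquad \beta_k^2=\frac{(1-q)q^{k-1}}{2N}.$$

In block $k$ the gradients have size about $\kappa_k$, and the comparator is built in steps of size $\beta_k$. Gradients grow while steps shrink, which produces the logarithm. Round $t=(k-1)N+i$, with $1\le i\le N$, has amplitude

$$\lambda_t=\kappa_k\min\{i,\,N+1-i\}/N,$$

so each block fades in and out. Note that

$$\lambda_t^2\le\kappa_k^2\le 2M\alpha^2=\tfrac1{100},\qquad \kappa_k^2\le2N\alpha^2.\tag{2}$$

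**Smoothed Maximum.** Let $\zeta_1,\dots,\zeta_N$ be independent with a $C^\infty$ density supported in $[0,\frac12]$. For small $\varepsilon>0$ and $x\in\mathbb R^N$, define

$$\phi(x)=\mathbb E\max_{j\le N}\big(x_j-\varepsilon(j+\zeta_j)\big).$$

This function is convex and $C^\infty$, and $\partial_j\phi(x)$ is the probability that $j$ attains the maximum. Hence $\nabla\phi(x)$ is a probability vector, and

$$\max_jx_j-2N\varepsilon\le\phi(x)\le\max_jx_j,\qquad \partial_j\phi(x)=0\ \text{ if $x_j=x_i$ for some $i<j$}.\tag{3}$$

**Provisional Losses.** Fix orthogonal subspaces $E,F\subseteq\mathbb R^d$, each of dimension $4N$. Block $k$ uses orthonormal vectors $a_{k,1},\dots,a_{k,N}\in E$, which form the rows of a matrix $A_k$. Its provisional losses are

$$h_t(w)=\lambda_t\,\phi(A_kw).$$

Let $S_k$ be the sum of all gradients returned in the first $k$ blocks, and let $u_k=-\sum_{l\le k}\beta_l\sum_ja_{l,j}$.

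We choose the rows while simulating the learner. After it plays $w_t$ in round $i$ of block $k$, consider the vectors in $E$ that are orthogonal to

- the $i$ points played so far in this block,
- the earlier rows $a_{k,1},\dots,a_{k,i-1}$, and
- $S_{k-1}$ and $u_{k-1}$.

They form a subspace of dimension at least $4N-(2N+1)\ge N$. Fix $N$ orthonormal vectors in it, and let $a_{k,i}$ be a uniformly random one of them, multiplied by an independent random sign.

Coordinates $i,\dots,N$ of $A_kw_t$ will be zero, whatever rows are chosen later. So $h_t(w_t)$ and $p_t=\nabla\phi(A_kw_t)$ are already determined. By (3), $p_t$ is supported on $\{1,\dots,i\}$, so

$$g_t=\nabla h_t(w_t)=\lambda_tA_k^\top p_t$$

is determined too. We return $h_t(w_t)$ and $g_t$ to the learner.

**Comparator.** After the last block, draw $z$ uniformly from the unit sphere of $F$ and set

$$u=u_B+z/\sqrt2.$$

By orthogonality $\|u_B\|^2=N\sum_k\beta_k^2\le\frac12$, so $u\in\mathcal U$.

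Let $W_k\subseteq F$ be an $N$-dimensional subspace, chosen independently of $z$, that contains the $F$-components of the points played in block $k$. Let $z_k^\perp$ be the component of $z$ orthogonal to $W_k$. Call the block *good* if $\|z_k^\perp\|^2\ge\frac14$, and *bad* otherwise. For a good block, $z_k=\sqrt2\,z_k^\perp/\|z_k^\perp\|^2$ satisfies

$$z_k^\top u=1,\qquad \|z_k\|^2\le8,\qquad z_k^\top w_t=0\ \text{ for all $t$ in block $k$}.\tag{4}$$

**Final Losses.** For $t$ in block $k$, define

$$f_t(w)=\begin{cases}h_t\big(w-(z_k^\top w)\,u\big)+(g_t^\top u)(z_k^\top w)&\text{if the block is good,}\\[2pt] h_t(w_t)+g_t^\top(w-w_t)&\text{if it is bad.}\end{cases}\tag{5}$$

The learner cannot distinguish these losses from the provisional ones, but the comparator no longer pays for their non-linearity.

**Lemma 3 (Large regret).** *For every outcome of the random choices, the losses (5) are convex and $C^\infty$ with $\|\nabla f_t\|\le5\lambda_t\le\frac12$, and the learner plays $w_1,\dots,w_{BN}$ when run on them. If $\varepsilon$ is small enough in terms of $N,M,v$, then $R_T^u\ge\frac1{120}\sqrt{Nv\ln(2M)}$.*

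Within a good block the shear is the same in every round, so the kinks stay in place. Only the amplitude $\lambda_t$ and the scalar $g_t^\top u$ change. This scalar is typically smaller than $\kappa_k$ by a factor of at least $\sqrt N$.

**Lemma 4 (Small variation).** *The losses (5) satisfy $\mathbb E[\Gamma_T]\le v$.*

Some outcome therefore has $\Gamma_T\le v$, and Theorem 2 follows.

## 4 One-Sided MetaGrad Algorithm

MetaGrad's surrogate loss penalizes a learning rate $\eta$ and comparator $u$ by $\eta^2(g_t^\top(u-w_t))^2$. Its optimistic version [3] has $g_t-g_{t-1}$ in place of $g_t$. Without smoothness this difference can be large even for a fixed loss. However, the *positive part* of $(g_t-g_{t-1})^\top(u-w_t)$ is at most $2\gamma_t$ plus the previous round's linearization error, and that error reduces the regret. We therefore penalize one side only, using

$$\psi(x)=\begin{cases}0&x\le0,\\ Kx^2&0\le x\le\frac1{2K},\\ x-\frac1{4K}&x\ge\frac1{2K},\end{cases}\qquad K=1800.$$

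This function is convex, non-decreasing and 1-Lipschitz, and $\psi(x)\le Kx^2$ for all $x$. We have not optimized constants.

**Lifting.** A one-sided penalty will suffice if the weights are log-concave, which a mixture over a grid of learning rates need not be. So we represent $(\eta,u)$ by the point $y=\eta(1,u)$ of the self-dual cone

$$\mathcal C=\{(\eta,x)\in\mathbb R\times\mathbb R^d:\|x\|\le\eta\}.$$

Write $[g,w]=(g^\top w,-g)$. Then $[g,w]^\top y=\eta\,g^\top(w-u)$, and $\|[g,w]\|^2\le2\|g\|^2$ for $w\in\mathcal U$.

**Surrogate Loss.** The main, one-gradient version of the algorithm sets $\tilde g_t=g_t$. For comparison we also treat a two-gradient version, which sets $\tilde g_t=\nabla f_{t-1}(w_t)$ and so queries each loss twice. In both versions let

$$c_t=\min\{g_{t-1}^\top w_t,\ g_{t-1}^\top w_{t-1}\},\qquad m_t=(c_t,-g_{t-1}),\qquad r_t=[g_t,w_t],\qquad e_t=[\tilde g_t,w_t]-m_t.\tag{6}$$

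The vector $m_t$ is a hint for $r_t$, and $\|e_t\|^2\le8$. The surrogate loss on $\mathbb R^{d+1}$ is the convex function

$$\ell_t(y)=-r_t^\top y+\psi(-e_t^\top y),\qquad L_t=\ell_1+\dots+\ell_t.$$

> **Algorithm.** Input: $v\ge1$. Let $s^2=10^{-6}/v$ and $\pi=\mathcal N(0,s^2I_{d+1})$. For $t=1,2,\dots$:
> 1. Find $w_t\in\mathcal U$ and $n_t\in\mathcal C$ such that, with $m_t$ as in (6), the mean $\mu_t$ of
> $$dP_t(y)\propto\exp\big((m_t+n_t)^\top y-L_{t-1}(y)\big)\,d\pi(y)$$
> is a non-negative multiple of $(1,w_t)$ and satisfies $n_t^\top\mu_t=0$.
> 2. Play $w_t$, observe the gradient feedback, and form $\ell_t$.

As in MetaGrad, $w_t$ is an exponentially weighted average that is tilted by the learning rate. The vector $n_t$ projects the mean onto the cone.

**Lemma 5 (Existence).** *Step 1 always has a solution.*

## 5 Analysis

We first prove an inequality for a single round, then sum it using a potential, and finally relate the surrogate losses to the regret.

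### 5.1 One Round

The following lemma replaces the inequality $e^{x-x^2}\le1+x$ in the analysis of MetaGrad. It holds because a log-concave variable has substantial mass on both sides of its mean.

**Lemma 6 (One-sided prod bound).** *If $Z$ is a log-concave random variable with mean $b\ge0$ and standard deviation at most $1/300$, then*

$$\tfrac12\ln\mathbb E\,e^{2Z-2\psi(-Z)}\le b+216\,b^2.$$

### 5.2 Potential

For a distribution $Q$ on $\mathbb R^{d+1}$, let $\Phi_t(Q)=-\mathbb E_Q[L_t]-\mathrm{KL}(Q\|\pi)$. We apply Lemma 6 to $Z=e_t^\top y$ under $P_t$. The quadratic remainder is absorbed by the divergence between successive distributions.

**Lemma 7 (Surrogate regret bound).** *Every non-degenerate Gaussian $Q$ with mean in $\mathcal C$ satisfies*

$$\Phi_T(Q)\le4s^2\sum_{t=1}^T\|g_t-\tilde g_t\|^2.$$

For the one-gradient version the right-hand side is zero.

### 5.3 Composition

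We centre $Q$ at $\eta(1,u)$ and optimize over $\eta$.

**Theorem 8 (Regret bound).** *There is an absolute constant $C$ such that, for all $T\ge1$ and $u\in\mathcal U$, the one-gradient version simultaneously guarantees*

$$R_T^u\le C\sqrt{(v+\Gamma_T)\,d\ln\Big(1+\frac T{vd}\Big)},\qquad \tilde R_T^u\le C\sqrt{(v+V_T^u)\,d\ln\Big(1+\frac T{vd}\Big)}.$$

*The two-gradient version with $v=1$ guarantees $R_T^u\le C\sqrt{\Gamma_T+d\ln(1+T/d)}$.*

Taking $v=\Gamma$ gives the upper bound in Theorem 1. Taking $v=1$ requires no knowledge of $T$ or $\Gamma_T$. It gives regret $O(\sqrt{(1+\Gamma_T)d\ln T})$ together with (1), and hence all the fast rates that [5] derives from (1).

The last claim identifies the single query as the source of the lower bound. For $\Gamma=d$ and $T=d^2$, one gradient per round forces regret $\Omega(d)$, whereas two allow $O(\sqrt{d\ln d})$.

## 6 Discussion and Future Work

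Our results have three limitations. First, the lower bound is for deterministic learners, because the shear in a block depends on all the points played in that block. It covers MetaGrad and every deterministic modification with the same feedback, but it makes no claim about the expected regret of randomized learners.

Second, the logarithms in Theorem 1 differ when $T/\Gamma$ is superpolynomial in $d$. In our example the logarithm stops growing at $\ln d$ because a block cannot last more than $O(d)$ rounds. We do not know whether a horizon-free bound $O(\sqrt{\Gamma d\ln d})$ is attainable.

Third, the algorithm serves to establish the minimax rate. It stores all gradients and integrates log-concave densities, and we have not shown that the choice $v=1$ retains MetaGrad's dimension-free $O(\sqrt{T\ln\ln T})$ bound. A version with that bound and with MetaGrad's running time would be of practical interest.

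## A Lower Bound Proofs

For $t$ in block $k$, abbreviate $\xi_t=u^\top A_k^\top p_t$, so that $g_t^\top u=\lambda_t\xi_t$.

### A.1 Proof of Lemma 3

*Validity.* In a good block, $f_t$ is the composition of $h_t$ with a linear map, plus a linear function. So it is convex and $C^\infty$. Its gradient is

$$\nabla f_t(w)=\lambda_t\Big(\bar a_k(w)+\big(\xi_t-u^\top\bar a_k(w)\big)z_k\Big),\qquad \bar a_k(w)=A_k^\top\nabla\phi\big(A_k(w-(z_k^\top w)u)\big).\tag{7}$$

The vectors $\bar a_k(w)$ and $A_k^\top p_t$ lie in the unit ball of $E$. Their inner products with $u$ are therefore at most $\|u_B\|\le1/\sqrt2$ in absolute value. By (4), $\|\nabla f_t\|\le\lambda_t(1+\sqrt2\cdot\sqrt8)=5\lambda_t$. In a bad block, $f_t$ is affine with $\|\nabla f_t\|\le\lambda_t$.

*Feedback.* In a good block $z_k^\top w_t=0$, so $f_t(w_t)=h_t(w_t)$ and $\bar a_k(w_t)=A_k^\top p_t$. The coefficient of $z_k$ in (7) then vanishes at $w_t$, which gives $\nabla f_t(w_t)=g_t$. In a bad block the value and gradient agree by definition. The learner is deterministic, so by induction it plays the same points against the $f_t$ as in the simulation.

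*Regret.* In a good block $z_k^\top u=1$, so $f_t(u)=h_t(0)+g_t^\top u$. In a bad block $f_t(w_t)-f_t(u)=g_t^\top(w_t-u)$, and $g_t^\top w_t\ge h_t(w_t)-h_t(0)$ by convexity. In both cases

$$f_t(w_t)-f_t(u)\ge h_t(w_t)-h_t(0)-g_t^\top u\ge-2N\varepsilon-g_t^\top u.$$

The last step uses (3), $\lambda_t\le 1$, and the fact that $A_kw_t$ has a zero coordinate. Since $S_B\in E$, summing gives

$$R_T^u\ge-S_B^\top u_B-2N^2B\varepsilon.$$

The increments $S_k-S_{k-1}$ and $u_k-u_{k-1}$ lie in the row space of $A_k$, which is orthogonal to $S_{k-1}$ and $u_{k-1}$. The rows are orthonormal and each $p_t$ sums to one. Hence

$$S_{k-1}^\top u_{k-1}-S_k^\top u_k=\beta_k\sum_{t\text{ in block }k}\lambda_t\ge\frac{N\beta_k\kappa_k}4=\frac\alpha4\sqrt{\frac{N(1-q)}2},$$

where we used $\sum_i\min\{i,N+1-i\}\ge N^2/4$.

Because $\ln(2M)\le M\le B$ and $1-e^{-x}\ge x/2$ on $[0,1]$, we have $1-q\ge\ln(2M)/(2B)$. Summing over the blocks,

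$$-S_B^\top u_B\ge\frac\alpha8\sqrt{BN\ln(2M)}=\frac{\sqrt{Nv\ln(2M)}}{8\sqrt{200}}.$$

As $8\sqrt{200}<114$, the claim holds for small $\varepsilon$. ∎

### A.2 Proof of Lemma 4

*The scalars $\xi_t$ are small.* Let $t$ be in block $k$. Since $A_ku_{k-1}=0$ and $A_kz=0$,

$$\xi_t=-\beta_k-\sum_{l>k}\sum_{j=1}^N\beta_l\,(A_k^\top p_t)^\top a_{l,j}.$$

Given all earlier choices, $(A_k^\top p_t)^\top a_{l,j}$ has mean zero and second moment at most $1/N$. Therefore

$$\mathbb E[\xi_t^2]\le\sum_{l\ge k}\beta_l^2\le\frac{q^{k-1}}{2N},\qquad\text{so}\qquad\kappa_k^2\,\mathbb E[\xi_t^2]\le\frac{\alpha^2}{2N}.\tag{8}$$

*Bad blocks are rare.* Given the simulation, $X=1-\|z_k^\perp\|^2$ has the $\mathrm{Beta}(N/2,3N/2)$ distribution. Thus

$$\mathbb E[X^N]=\prod_{i=0}^{N-1}\frac{N+2i}{4N+2i}\le2^{-N}.$$

By Markov's inequality,

$$\Pr(\text{block $k$ is bad})=\Pr(X>\tfrac34)\le(2/3)^N\le4/N^2.\tag{9}$$

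*Summing the variation.* Suppose that rounds $t-1$ and $t$ are both in block $k$. If the block is good, then $\bar a_k$ and $z_k$ in (7) are the same in both rounds, and $|\lambda_t-\lambda_{t-1}|\le\kappa_k/N$. Hence

$$\gamma_t\le\frac{5\kappa_k}N+\sqrt8\,\kappa_k|\xi_t-\xi_{t-1}|.$$

If the block is bad, then $\gamma_t\le2\kappa_k$. By (2), (8) and (9),

$$\mathbb E[\gamma_t^2]\le\frac{50\kappa_k^2}{N^2}+32\kappa_k^2\,\mathbb E[\xi_t^2+\xi_{t-1}^2]+\frac{16\kappa_k^2}{N^2}\le\frac{(100+32+32)\alpha^2}N.$$

Suppose instead that round $t-1$ ends a block. Then both gradients have norm at most $5\sqrt{2N}\alpha/N$ everywhere, so $\gamma_t^2\le200\alpha^2/N$.

At most $BN$ terms of $\Gamma_T$ are non-zero. Hence $\mathbb E[\Gamma_T]\le200B\alpha^2=v$. ∎

### A.3 Proof of the Lower Bound in Theorem 1

Apply Theorem 2 with

$$v=\min\{\lfloor\Gamma\rfloor,T\},\qquad N=\min\{\lfloor d/8\rfloor,\lfloor T/v\rfloor\},\qquad M=\min\{N,\lfloor T/(Nv)\rfloor\}.$$

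If $N=\lfloor T/v\rfloor$, then $Nv\ge T/2$ and the regret is $\Omega(\sqrt T)$. This suffices, because $\Gamma d\ln(1+T/(\Gamma d))\le T$.

Otherwise $N=\lfloor d/8\rfloor\ge d/16$ and $v=\lfloor\Gamma\rfloor\ge\Gamma/2$. Then $16M\ge\min\{d,T/(\Gamma d)\}$, and the claim follows from $\ln(1+16M)\le5\ln(2M)$. ∎

## B Existence of the Prediction (Proof of Lemma 5)

Let $\Lambda(\theta)=\ln\mathbb E_\pi[e^{\theta^\top y-L_{t-1}(y)}]$. Since $L_{t-1}$ is Lipschitz and $\pi$ is a non-degenerate Gaussian, $\Lambda$ is finite, smooth, strictly convex and coercive.

For $c$ in the interval $J=[-\|g_{t-1}\|,\ g_{t-1}^\top w_{t-1}]$, put $m(c)=(c,-g_{t-1})$. Let $n(c)$ minimize $\Lambda(m(c)+n)$ over $n\in\mathcal C$. The minimizer is unique and bounded over $J$, and therefore continuous in $c$. The corresponding mean is $\mu(c)=\nabla\Lambda(m(c)+n(c))$. By first-order optimality and self-duality, $\mu(c)\in\mathcal C$ and $n(c)^\top\mu(c)=0$.

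The function $\chi(c)=m(c)^\top\mu(c)$ is continuous. It is non-positive at the left endpoint of $J$, because $\mu(c)\in\mathcal C$. If it is also non-positive at the right endpoint, let $c$ be the right endpoint. Otherwise let $c$ be a zero of $\chi$.

If $\mu(c)=\eta(1,w)$ with $\eta>0$, take $w_t=w$. Then $\chi(c)=\eta(c-g_{t-1}^\top w_t)$, so in both cases $c=\min\{g_{t-1}^\top w_t,g_{t-1}^\top w_{t-1}\}$. If $\mu(c)=0$, take any $w_t\in\mathcal U$ with $g_{t-1}^\top w_t=c$, and the same identity holds. Thus $m(c)=m_t$, and $n_t=n(c)$ is as required. ∎

## C One-Sided Prod Bound (Proof of Lemma 6)

Let $Y=Z-b$, with standard deviation $\nu$. The case $\nu=0$ is trivial. We use three standard facts about centred log-concave variables [9, Section 5]:

- $\Pr(Y\le0)\ge1/e$.
- The density of $Y$ is at most $1/\nu$.
- $\Pr(|Y|>x\nu)\le e^{1-x}$ for all $x\ge0$.

The third fact gives $\mathbb E|Y|^k\le e\,k!\,\nu^k$. Therefore

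$$\mathbb E\,e^{2Y}\le1+2\nu^2+\frac{e(2\nu)^3}{1-2\nu}\le1+3\nu^2.$$

If $b\ge\nu/12$, we drop $\psi$ and obtain the bound $b+\frac32\nu^2\le b+216b^2$.

If $b<\nu/12$, consider the event $-4\nu\le Y\le-\nu/6$. Its probability is at least $1/e-1/6-e^{-3}>0.15$. On this event $-Z\ge\nu/12$. Since $\nu/12\le1/(2K)$, it follows that $2\psi(-Z)\ge2K(\nu/12)^2=25\nu^2$. Hence

$$\mathbb E\,e^{2Y-2\psi(-Z)}\le1+3\nu^2-0.15\,e^{-8\nu}\big(1-e^{-25\nu^2}\big)\le1+3\nu^2-0.15\cdot0.97\cdot24\,\nu^2\le1.$$

This gives the bound $b$. ∎

## D Surrogate Regret Bound (Proof of Lemma 7)

The distribution $P_t$ has a log-concave density with respect to $\pi$, and so do all its exponential tilts. Such distributions have log-concave marginals and covariance at most $s^2I$ [2]. This has two consequences.

First, $Z=e_t^\top y$ is log-concave under $P_t$, with standard deviation at most $\sqrt8\,s<1/300$.

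Second, $\ln\mathbb E_{P_t}e^{\theta^\top(y-\mu_t)}\le s^2\|\theta\|^2/2$ for all $\theta$. Combined with the Donsker–Varadhan inequality $\mathbb E_Q[G]\le\mathrm{KL}(Q\|P)+\ln\mathbb E_P[e^G]$, this gives

$$\mathrm{KL}(Q\|P_t)\ge\frac{\|\mu_Q-\mu_t\|^2}{2s^2},\tag{10}$$

where $\mu_Q$ is the mean of $Q$.

*The mean of $Z$.* Write $\mu_t=\eta_t(1,w_t)$, so that $[g,w_t]^\top\mu_t=0$ for every $g$. Then $Z$ has mean

$$b_t=-m_t^\top\mu_t=\eta_t(g_{t-1}^\top w_t-c_t)\ge0,$$

and $b_1=0$. If $b_t>0$, then $c_t=g_{t-1}^\top w_{t-1}$ and hence $m_t=r_{t-1}$. In that case $b_t=r_{t-1}^\top(\mu_{t-1}-\mu_t)$. So for all $t\ge2$,

$$b_t^2\le2\|\mu_t-\mu_{t-1}\|^2.\tag{11}$$

*One step.* Let $Q$ have mean in $\mathcal C$ and finite divergence from $\pi$, and put $x=\mu_Q-\mu_t$. Expanding the density of $P_t$ gives

$$\Phi_{t-1}(Q)=\Phi_{t-1}(P_t)-(m_t+n_t)^\top x-\mathrm{KL}(Q\|P_t).$$

We have $n_t^\top x=n_t^\top\mu_Q\ge0$ and $r_t^\top\mu_Q=r_t^\top x$. Also $r_t-m_t=e_t+[g_t-\tilde g_t,w_t]$. Subtracting $\mathbb E_Q[\ell_t]$ therefore yields

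$$\Phi_t(Q)-\Phi_{t-1}(P_t)\le\Big(\mathbb E_Q[Z-\psi(-Z)]-b_t-\tfrac12\mathrm{KL}(Q\|P_t)\Big)+\Big([g_t-\tilde g_t,w_t]^\top x-\tfrac12\mathrm{KL}(Q\|P_t)\Big).$$

The first bracket is at most $216b_t^2$, by Donsker–Varadhan and Lemma 6. By (10) and $a^\top x\le2s^2\|a\|^2+\|x\|^2/(8s^2)$, the second is at most $4s^2\|g_t-\tilde g_t\|^2-\|x\|^2/(8s^2)$. Hence

$$\Phi_t(Q)+\frac{\|\mu_Q-\mu_t\|^2}{8s^2}\le\Phi_{t-1}(P_t)+216b_t^2+4s^2\|g_t-\tilde g_t\|^2.\tag{12}$$

*Telescoping.* For $t<T$, take $Q=P_{t+1}$. By (11) and $1/(8s^2)\ge432$, the left-hand side of (12) is then at least $\Phi_t(P_{t+1})+216b_{t+1}^2$. For $t=T$, take the Gaussian in the statement. Summing over $t$ and using $\Phi_0(P_1)\le0$ and $b_1=0$ proves the lemma. ∎

## E Composition (Proof of Theorem 8)

Fix $u\in\mathcal U$. Suppose that numbers $\delta_t\ge0$ and $\Delta_t$ satisfy

$$-e_t^\top(1,u)=c_t-g_{t-1}^\top u+\tilde g_t^\top(u-w_t)\le\delta_t+\Delta_t.\tag{13}$$

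For $\eta,\tau>0$, let $Q=\mathcal N(\eta(1,u),\tau s^2I)$. Then

$$\mathrm{KL}(Q\|\pi)\le\frac{\eta^2}{s^2}+\frac{d+1}2(\tau-1-\ln\tau).$$

Under $Q$ we have $-e_t^\top y\le\eta\delta_t+\eta\Delta_t+X_t$, where $X_t$ is centred with variance at most $8\tau s^2$. The properties of $\psi$ give

$$\mathbb E_Q\,\psi(-e_t^\top y)\le\eta\delta_t+K\,\mathbb E(\eta\Delta_t+X_t)^2\le\eta\delta_t+K\eta^2\Delta_t^2+8K\tau s^2.$$

Choose $\tau=(1+16Ks^2T/(d+1))^{-1}$. Since $16Ks^2\le1/v$,

$$8K\tau s^2T+\frac{d+1}2(\tau-1-\ln\tau)=\frac{d+1}2\ln\frac1\tau\le d\ln\Big(1+\frac T{vd}\Big)=:H.$$

Insert these bounds into Lemma 7, and use $\sum_t\mathbb E_Q[r_t^\top y]=\eta\tilde R_T^u$. Dividing by $\eta$ and optimizing over $\eta>0$ gives

$$\tilde R_T^u-\sum_t\delta_t\le2\sqrt{\Big(10^6v+K\sum_t\Delta_t^2\Big)\Big(H+4s^2\sum_t\|g_t-\tilde g_t\|^2\Big)}.\tag{14}$$

It remains to verify (13) for each of the three claims.

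*Variance bound.* Let $\tilde g_t=g_t$ and $\rho_t=g_t^\top(w_t-u)$. Since $c_t\le g_{t-1}^\top w_{t-1}$, inequality (13) holds with $\delta_t=0$ and $\Delta_t=\rho_{t-1}-\rho_t$. Then $\sum_t\Delta_t^2\le4V_T^u$, and (14) gives the claim.

*Variation bound.* Let

$$D_t=f_t(u)-f_t(w_t)-g_t^\top(u-w_t)\ge0$$

be the linearization error, with $D_0=0$. Then $R_T^u=\tilde R_T^u-\sum_tD_t\le\tilde R_T^u-\sum_tD_{t-1}$.

Bounding $f_{t-1}(w_t)$ from below by the tangent at $w_{t-1}$, and then using $c_t\le g_{t-1}^\top w_t$, we get

$$f_{t-1}(u)-f_{t-1}(w_t)\le D_{t-1}+g_{t-1}^\top(u-w_t)\le D_{t-1}+g_{t-1}^\top u-c_t.\tag{15}$$

The function $f_t$ is convex and $f_t-f_{t-1}$ is $\gamma_t$-Lipschitz, so

$$g_t^\top(u-w_t)\le f_t(u)-f_t(w_t)\le f_{t-1}(u)-f_{t-1}(w_t)+2\gamma_t.$$

For $\tilde g_t=g_t$, these two inequalities give (13) with $\delta_t=D_{t-1}$ and $\Delta_t=2\gamma_t$. Then $\sum_t\Delta_t^2\le4(1+\Gamma_T)$, and (14) gives the claim.

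*Two gradients.* For $\tilde g_t=\nabla f_{t-1}(w_t)$, convexity gives $\tilde g_t^\top(u-w_t)\le f_{t-1}(u)-f_{t-1}(w_t)$. By (15), inequality (13) holds with $\delta_t=D_{t-1}$ and $\Delta_t=0$. Finally, $\sum_t\|g_t-\tilde g_t\|^2\le1+\Gamma_T$, and $H\ge\ln2$ for $v=1$. So (14) gives the last claim. ∎
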